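# One Factorization and Logarithmically Many Correctors for Smoothed Semidefinite Optimization with Added Random Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mehrotra-type algorithms gain their speed from correctors that reuse a factorization, yet their worst-case iteration bounds grow as a power of the matrix order $n$. We prove a bound with no such factor in a smoothed model. An adversary chooses a semidefinite optimization problem that has a strictly feasible pair with eigenvalues at least $1$ and Frobenius norms at most $\rho\sqrt n$. The data receive small Gaussian perturbations, centered so as to preserve strict feasibility, and $\delta N$ Gaussian constraints are added. Here $N=n(n+1)/2$, and the total number of constraints is at most $(1-\delta)N$. There is a number $K$, polynomial in $\rho$, $1/\delta$ and the inverse noise levels, with the following property. If $n\ge K$, then with probability at least $1-10e^{-n}$, for every $\epsilon\in[\exp(-e^n),1]$, a multiple-corrector path-following algorithm finds a strictly feasible pair with duality gap at most $\epsilon$ using one factorization and $K\log(2n/\epsilon)$ back-solves. The main step is a dimension-free bound on the conditioning of the central path equations in this model.

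**Keywords:** Semidefinite optimization, multiple correctors, smoothed analysis, nondegeneracy, iteration complexity.

## 1 Introduction

In an interior-point method for linear optimization (LO) or semidefinite optimization (SDO), a factorization costs much more than a back-solve. Mehrotra [18] exploited this by computing a corrector from the factorization of the predictor. Carpenter et al. [5] and Gondzio [9] went on to several correctors per factorization. Salahi, Peng and Terlaky [21] obtained polynomial bounds for a safeguarded version of Mehrotra's algorithm. Koulaei and Terlaky [14] carried it to SDO with the Nesterov–Todd (NT) direction [19], stating iteration bounds with factors $n^2$ and $n$ in front of the logarithm of the accuracy. A recent one-factorization-per-iteration arc-search method also has the factor $n$ [28]. For $m$ constraints, the factor is $\sqrt n$ for short-step methods and $\widetilde O(\sqrt m)$ for the barrier of Song and Zhang [23].

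These bounds leave open the question that motivates the subject: when do a few factorizations and a few back-solves suffice, whatever the dimension? For random LO problems, Ye [29] obtained $O(\sqrt n\log n)$ iterations and Anstreicher et al. [4] obtained $O(n\log n)$. In the smoothed analysis of Spielman and Teng [24], an adversary chooses the instance before noise is added. Smoothed and average bounds on condition numbers [2, 8] control the logarithmic factor of the iteration bound but leave the power of $n$ in place.

The goal of this paper is to remove that power for a smoothed model of SDO with $\Theta(n^2)$ constraints. The adversary may choose all but an arbitrarily small fixed fraction of the constraints, up to small noise, provided that the problem has a well-scaled strictly feasible pair. For fixed model parameters and large $n$, we prove that with high probability

$$\text{one factorization and } O\big(\log(n/\epsilon)\big)\text{ back-solves}$$

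give a strictly feasible pair with gap at most $\epsilon$, for $\epsilon\ge\exp(-e^n)$. No feasible or central starting point is supplied. The constant is polynomial in the parameters, including the inverse noise levels. If linear residuals of size $\epsilon$ are allowed, the factorization can be dropped, and the work is nearly linear in the size of the input. For comparison, the worst-case method of Huang et al. [11] for this regime takes about the time needed to multiply two $m\times m$ matrices.

The algorithm is not that of [14], and its ingredients are known. Its corrector uses the NT system with the scaling frozen at the identity. The right-hand side is the Chen–Harker–Kanzow–Smale smoothing residual [6]. The resulting step is a Douglas–Rachford step [17], that is, a step of the alternating direction method [27] for the barrier problem. Lin et al. [16] proposed following the central path with such steps.

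The new contribution is the rate. For the alternating direction method and related methods, linear convergence on SDO problems is known under regularity conditions, with rates that depend on the instance [10, 12, 13]. Well-conditioned reformulations of the Newton system also rest on instance-dependent constants [7]. Nondegeneracy is generic [1], but that statement is qualitative. The closest smoothed result that we know is due to Anagnostides and Sandholm [3]. It concerns matrix games, and its error bound is polynomial in the dimension.

Our main technical result, Theorem 3.7, is a form of primal and dual nondegeneracy whose constants depend neither on $n$ nor on the barrier parameter. Its proof has three steps.

1. Noise in the right-hand side and in the cost limits the number of small eigenvalues of the Schur complement and of its primal counterpart.
2. The added constraints would create too many small eigenvalues if the central point were close to the extreme ranks allowed by the inequalities of [1, 20]. Hence these inequalities hold with room of order $n^2$.
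3. After conditioning on the central point, enough randomness remains in the constraints to turn this room into a uniform lower bound on singular values.

The second step uses a feature of SDO that LO lacks. The scaling operator has eigenvalues $x_i/s_j$ for all pairs $i,j$, and a fixed fraction of them stays of order one as the gap tends to zero.

Section 2 gives the model and the algorithm. Section 3 proves the conditioning theorem and a first complexity bound. Section 4 modifies the algorithm to obtain the bound displayed above, and Section 5 concludes. Auxiliary estimates are in the Appendix.

We use the following notation.

- $\mathcal S^n$: the symmetric $n\times n$ matrices, a Euclidean space of dimension $N=n(n+1)/2$ with $U\bullet V=\operatorname{Tr}(UV)$.
- $\|U\|$, $\|U\|_F$, $\|U\|_*$: the spectral, Frobenius and nuclear norms.
- $\|M\|$, $\|M\|_{HS}$, $M^*$, $M^+$: the operator norm, Hilbert–Schmidt norm, adjoint and pseudoinverse of a linear map between Euclidean spaces.
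- $s_{\min}(M)$: the minimum of $\|Mx\|$ over unit vectors $x$.
- $\Pi_{\mathcal H}$: the orthogonal projection onto a subspace $\mathcal H$.
- $c,c_0,c_1,\dots$: positive absolute constants. The value of $c$ may change between occurrences.

The covariance of a random linear map is that of its entries in orthonormal bases. Arithmetic is exact.

## 2 The SDO problem and preliminary discussions

### 2.1 The SDO problem and its perturbation

For a linear map $\mathcal A:\mathcal S^n\to\mathbb R^m$, $b\in\mathbb R^m$ and $C\in\mathcal S^n$, consider

$$\min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\qquad \max\{b^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\}.\tag{1}$$

Put $L=\ker\mathcal A$ and $d=N-m$. A triple $(X,y,S)$ is *linearly feasible* if it satisfies the equations in (1), and *strictly feasible* if also $X,S\succ0$.

Suppose that $\mathcal A$ is surjective and a strictly feasible triple exists. Then for each $\mu>0$ exactly one strictly feasible triple $(X^\mu,y^\mu,S^\mu)$ satisfies $X^\mu S^\mu=\mu I$. We write $Z^\mu=X^\mu-S^\mu$. The neighborhood $\mathcal N_\infty^-(\gamma)$ consists of the strictly feasible triples with $\lambda_{\min}(XS)\ge\gamma\,X\bullet S/n$.

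The adversary chooses a linear map $\bar{\mathcal A}:\mathcal S^n\to\mathbb R^m$ and matrices $\bar X,\bar S$, subject to the first two assumptions below.

**Assumption 1.** $\|\bar{\mathcal A}\|\le1$, $\ \bar X\succeq I$, $\ \bar S\succeq I$, and $\|\bar X\|_F,\|\bar S\|_F\le\rho\sqrt n$.

**Assumption 2.** $\operatorname{rank}\bar{\mathcal A}+\delta N\le m\le(1-\delta)N$ for some $\delta>0$.

**Assumption 3.** The data of (1) are

$$\mathcal A=\bar{\mathcal A}+\frac{\nu}{\sqrt N}\,G,\qquad b=\mathcal A\bar X+\frac{\tau}{\sqrt n}\,g,\qquad C=\bar S+\frac{\tau}{\sqrt n}\,H.\tag{2}$$

Here $G$, $g\in\mathbb R^m$ and $H\in\mathcal S^n$ have independent standard normal coordinates in orthonormal bases. The noise levels satisfy $0<\nu\le1$ and $0<\tau\le c_0\delta\nu$, where $c_0\le1$ is fixed in Lemma 3.3.

The scalings in (2) make $\nu$ and $\tau$ relative noise levels. For example, a map with orthonormal rows has entries of root mean square $N^{-1/2}$. Adding $\mathcal A^*\bar y$ to $C$ only translates $y$, so the form of $C$ is no restriction.

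Any strictly feasible problem with at most $(1-3\delta)N$ constraints, where $\delta N\ge1$, fits Assumptions 1 and 2 for some $\rho$. One rescales the data and appends $\lceil\delta N\rceil$ zero rows, which (2) turns into random constraints. The results are informative when $\rho$ is small compared with $n$. The purely Gaussian model is the case $\bar{\mathcal A}=0$.

Let
$$\chi=\frac{\rho}{\delta\tau}\ge2 .$$
A positive number is called *moderate* if it depends only on $\rho,\delta,\nu,\tau$ and lies in $[\chi^{-a},\chi^a]$ for an absolute constant $a$. The letter $K$ denotes a moderate number, at least $1$, that may change between occurrences. Throughout Sections 3 and 4, Assumptions 1–3 hold and $n$ exceeds a sufficiently large moderate number.

### 2.2 The corrector direction and the algorithm

For $Z\in\mathcal S^n$ and $\mu>0$ define

$$|Z|_\mu=(Z^2+4\mu I)^{1/2},\qquad X_\mu(Z)=\tfrac12(|Z|_\mu+Z),\qquad S_\mu(Z)=\tfrac12(|Z|_\mu-Z).$$

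These are the only positive definite matrices with difference $Z$ and product $\mu I$.

Let $x_i$ and $s_i=\mu/x_i$ be their eigenvalues in a common orthonormal eigenbasis. This basis induces an orthonormal basis of $\mathcal S^n$ indexed by the pairs $i\le j$. By the divided difference formula, the derivative $\mathcal D_\mu(Z)$ of $X_\mu$ at $Z$ is diagonal in the induced basis, with eigenvalues $x_ix_j/(x_ix_j+\mu)$. Thus $0\prec\mathcal D_\mu(Z)\prec I$, and

$$\mathcal W=\mathcal D_\mu(Z)\,(I-\mathcal D_\mu(Z))^{-1}\quad\text{has eigenvalues}\quad x_ix_j/\mu=x_i/s_j .\tag{3}$$

Equivalently, $\mathcal WU=X_\mu(Z)\,U\,X_\mu(Z)/\mu$. At a central point, $\mathcal A\mathcal W\mathcal A^*$ is the Schur complement of the NT system.

Let $(X,y,S)$ be linearly feasible, not necessarily definite, and let $Z=X-S$. Its residual for the target $\mu$ is

$$R=|Z|_\mu-X-S .$$

Then $X+R/2=X_\mu(Z)$ and $S+R/2=S_\mu(Z)$, so $(X+R/2)(S+R/2)=\mu I$. Mehrotra's corrector estimates the second-order term of this equation, whereas $R$ accounts for it exactly.

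A *corrector step* solves

$$\mathcal A\Delta X=0,\qquad \mathcal A^*\Delta y+\Delta S=0,\qquad \Delta X+\Delta S=R,\tag{4}$$

and adds $\frac12(\Delta X,\Delta y,\Delta S)$ to the triple. The matrix of (4) is that of the NT system at $X=S=I$. Each step therefore needs one spectral decomposition of order $n$ and one back-solve with the fixed matrix $\mathcal A\mathcal A^*$.

A triple is accepted when

$$\|R\|_F\,\big\||Z|_\mu\big\|_F\le\mu/4 .\tag{5}$$

**Lemma 2.1.** *A linearly feasible triple satisfying (5) belongs to $\mathcal N_\infty^-(1/2)$ and has $X\bullet S\le2n\mu$.*

*Proof.* The smallest eigenvalues of $X_\mu(Z)$ and $S_\mu(Z)$ are at least $\mu/\||Z|_\mu\|_F$. Hence (5) gives $\frac78X_\mu(Z)\preceq X\preceq\frac98X_\mu(Z)$, and the same for $S$. The eigenvalues of $XS$ lie in $[\frac{49}{64}\mu,\frac{81}{64}\mu]$, and $49/81>1/2$. ∎

> **Algorithm 1: Multiple-corrector algorithm**
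>
> **input:** $\mathcal A,b,C$ and an accuracy $\epsilon\in(0,1]$.
>
> Set $\ell=\lceil\log_2(2n/\epsilon)\rceil$ and factorize $\mathcal A\mathcal A^*$.
>
> Set $y=(\mathcal A\mathcal A^*)^{-1}(\mathcal AC-b)$ and $X=S=C-\mathcal A^*y$.
>
> **for** $k=0,1,\dots,\ell$ **do**
>
> > Set the target $\mu=2^{-k}$.
> >
> > **while** (5) fails **do** a corrector step.
>
> **return** $(X,y,S)$.

By Lemma 2.1, every completed iteration ends in $\mathcal N_\infty^-(1/2)$, and the output has gap at most $\epsilon$. It remains to count the corrector steps.

## 3 Complexity analysis of the algorithm

We first isolate the property that makes correctors efficient.

**Definition 3.1.** Let $\eta,r\in(0,1]$. The problem is *$(\eta,r)$-regular at $\mu$* if

$$U\bullet(I-\mathcal D_\mu(Z))U\ge\eta\|U\|_F^2\quad(U\in L),\qquad V\bullet\mathcal D_\mu(Z)V\ge\eta\|V\|_F^2\quad(V\in L^\perp)\tag{6}$$

for every $Z$ with $\|Z-Z^\mu\|_F\le r\sqrt{n\mu}$.

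The radius matters. It is comparable to the distance that the central path travels when $\mu$ is halved, rather than $\sqrt n$ times smaller.

**Lemma 3.2.** *A corrector step is a nonexpansive map of $Z=X-S$. Suppose the problem is $(\eta,r)$-regular at $\mu$. Let $e$ and $e_+$ be the values of $\|Z-Z^\mu\|_F$ before and after a step. Then*

$$\eta\min\{e,r\sqrt{n\mu}\}\le\tfrac12\|R\|_F\le e,\qquad e_+\le e-\tfrac\eta2\min\{e,r\sqrt{n\mu}\}.\tag{7}$$

*Proof.* Let $J=\Pi_L-\Pi_{L^\perp}$. Linearly feasible triples correspond bijectively to matrices $Z$, and $X+S=JZ+\text{const}$ on them. By (4), a step replaces $Z$ by $Z-F(Z)$, where $F(Z)=-JR/2$. We have $F(Z^\mu)=0$ and

$$F'(Z)=J(\Pi_L-\mathcal D_\mu(Z)),\qquad I-2F'(Z)=J(2\mathcal D_\mu(Z)-I).$$

The last operator has norm at most $1$. So $Z\mapsto Z-2F(Z)$ is nonexpansive, and hence so is $Z\mapsto Z-F(Z)$. With $E=Z-Z^\mu$, the inequality $\|E-2F(Z)\|_F\le\|E\|_F$ reads

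$$\|F(Z)\|_F^2\le F(Z)\bullet E.\tag{8}$$

Write $E=U+V$ with $U\in L$ and $V\in L^\perp$. At any point $Z'$,

$$E\bullet F'(Z')E=U\bullet(I-\mathcal D_\mu(Z'))U+V\bullet\mathcal D_\mu(Z')V.$$

This is nonnegative, and it is at least $\eta e^2$ in the ball of Definition 3.1. Integration from $Z^\mu$ to $Z$ gives

$$F(Z)\bullet E\ge\eta e\min\{e,r\sqrt{n\mu}\}.$$

Together with (8), this proves the first part of (7). The second part follows from $e_+^2=e^2-2F(Z)\bullet E+\|F(Z)\|_F^2\le e^2-F(Z)\bullet E$. ∎

The next lemmas show that the perturbed problem is regular with moderate $\eta$ and $r$. We begin with bounds that hold along the whole central path.

**Lemma 3.3.** *If $c_0$ is small enough, there are moderate numbers $K_1\ge\rho$ and $\theta<1$ and an event $\mathcal E$ of probability at least $1-9e^{-n}$ on which the following hold.*

1. *$\|\mathcal A\|\le4$, $\ s_{\min}(\mathcal A^*)\ge c\delta\nu$, and $\|g\|,\|H\|_F\le2\sqrt N$.*
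2. *A strictly feasible triple exists.*
3. *For every $\mu\in(0,1]$, the pair $(Z,y)=(Z^\mu,y^\mu)$ satisfies*

$$\|X_\mu(Z)\|_F,\ \|S_\mu(Z)\|_F,\ \|y\|\le K_1\sqrt n,\qquad \mathcal W\text{ has at least }\theta N\text{ eigenvalues in }[\theta,1/\theta].\tag{9}$$

*Proof.* Item 1 follows from Lemma A.1(i), from Lemma A.3(ii) with $\mathcal H=\{0\}$, and from chi-square tail bounds. The latter also give $\|g\|^2\ge m/2$ and $\|\Pi_LH\|_F^2\ge d/2$. These statements fail with probability at most $e^{-N/K}$.

*Strict feasibility.* Let $X^0=\bar X+\tau n^{-1/2}\mathcal A^+g$ and $S^0=C$. The triple $(X^0,0,S^0)$ is linearly feasible. Apply Lemma A.1(i) conditionally on $\mathcal A$. Outside probability $2e^{-n}$,

$$\|X^0-\bar X\|\le c\tau/(\delta\nu),\qquad \|S^0-\bar S\|\le c\tau.$$

Choose $c_0$ so that both bounds are at most $1/2$. Then $X^0,S^0\succeq I/2$, and their Frobenius norms are at most $2\rho\sqrt n$.

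*Upper bounds.* We claim that, outside probability $e^{-N/K}$,

$$\|U\|_F\le K\|U\|_*/\sqrt n\qquad\text{for all }U\in L\cup L^\perp.\tag{10}$$

By Lemma A.3 there is a moderate $\beta$ with the following property. For a fixed matrix $Y$, on the event $\|\mathcal A\|\le4$ and outside probability $2e^{-\delta N/2}$, every unit vector of $L\cup L^\perp$ has distance at least $\beta$ from $Y$.

By Lemma A.1(ii), the set $\{\|U\|_F=1,\ \|U\|_*\le t\sqrt n\}$ has a $\beta/2$-net with at most $\exp(ct^2n^2/\beta^2)$ points. For a small moderate $t$ this number is at most $e^{\delta N/4}$. A union bound shows that the set misses $L\cup L^\perp$, which proves (10).

Since $(X^\mu-X^0)\bullet(S^\mu-S^0)=0$, we have

$$\tfrac12\operatorname{Tr}(X^\mu+S^\mu)\le X^\mu\bullet S^0+X^0\bullet S^\mu=n\mu+X^0\bullet S^0\le5\rho^2n.$$

Applying (10) to $X^\mu-X^0$ and $S^\mu-S^0$ bounds $\|X^\mu\|_F$ and $\|S^\mu\|_F$ by $K\sqrt n$. The equation $\mathcal A^*y^\mu=C-S^\mu$ and item 1 then bound $\|y^\mu\|$.

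*Lower bounds.* Linear feasibility gives

$$(\mathcal A^*g)\bullet X^\mu=(\mathcal A^*g)\bullet\bar X+\frac{\tau\|g\|^2}{\sqrt n},\qquad (\Pi_LH)\bullet S^\mu=(\Pi_LH)\bullet\bar S+\frac{\tau\|\Pi_LH\|_F^2}{\sqrt n}.$$

Condition on $\mathcal A$ again. Outside probability $4e^{-n}$, both $\|\mathcal A^*g\|$ and $\|\Pi_LH\|$ are at most $c\sqrt n$, and the two terms involving $\bar X$ and $\bar S$ have absolute value at most $8\rho n$. The last term in each equation is at least $\tau\delta n^{3/2}/4$. Hence $\operatorname{Tr}X^\mu\ge n/K$ and $\operatorname{Tr}S^\mu\ge n/K$.

By Cauchy–Schwarz and the Frobenius bound, a moderate fraction of the eigenvalues of $X^\mu$ exceed $1/(2K)$. By Markov's inequality, at least half of these are below another moderate number. The same holds for $S^\mu$. Formula (3), applied to pairs made of one eigenvalue of each kind, gives the last assertion of (9). ∎

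A pair $(Z,y)$ satisfying (9) will be called *admissible*.

We next use the noise in $b$ and $C$. For $t\in(0,1]$ and a number $K_2$, consider the statement

$$\mathcal A\mathcal W\mathcal A^*\ \text{ and }\ \Pi_L\mathcal W^{-1}|_L\ \text{ each have at most }K_2tN\text{ eigenvalues in }(0,t].\tag{11}$$

**Lemma 3.4.** *There is a moderate $K_2$ such that, for fixed $\mu,t\in(0,1]$, the probability that $\mathcal E$ holds and (11) fails at $Z^\mu$ is at most $2e^{-tN}$.*

*Proof.* Fix a surjective $\mathcal A$ and a cost $C$ for which the dual is strictly feasible. The vectors $g$ for which the primal is strictly feasible form an open convex set. Differentiating the central path equations gives $\mathrm dX=-\mathcal W\,\mathrm dS$. Therefore

$$\partial y^\mu/\partial b=M:=(\mathcal A\mathcal W\mathcal A^*)^{-1}\succ0.$$

The map $\psi(g)=g+t\sqrt n\,y^\mu/\tau$ has Jacobian $I+tM\succeq I$ on this convex set, so it is injective. If $\varphi$ is the standard normal density, then

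$$\int\varphi(\psi(g))\det(I+tM)\,\mathrm dg\le1.$$

On $\mathcal E$ we have $\|g\|\le2\sqrt N$ and $\|\psi(g)-g\|\le2tK_1\sqrt N/\tau$. Hence $\varphi(\psi(g))\ge e^{-KtN}\varphi(g)$ there, and

$$\mathbb E\big[\mathbf 1_{\mathcal E}\det(I+tM)\big]\le e^{KtN}.$$

Every eigenvalue of $\mathcal A\mathcal W\mathcal A^*$ in $(0,t]$ contributes a factor of at least $2$ to the determinant. Markov's inequality proves the first half of the claim with $K_2=(K+1)/\log2$.

For the second half, fix $\mathcal A$ and $b$. Differentiation gives

$$\partial X^\mu/\partial C=-M',\qquad M'=(\Pi_L\mathcal W^{-1}|_L)^{-1}\Pi_L\succeq0.$$

Repeat the argument with the map $H\mapsto H-t\sqrt n\,X^\mu/\tau$, whose Jacobian is $I+tM'$. ∎

The central point depends on $\mathcal A$, so estimates for fixed subspaces cannot be applied to its eigenspaces directly. We remove this obstacle by changing variables from the data to the solution, a device also used in [24].

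Fix $\mu$ and an admissible pair $(Z,y)$, and write $X=X_\mu(Z)$, $S=S_\mu(Z)$. Let $\Gamma_{Z,y}$ be the Gaussian probability measure on maps $\mathcal A$ whose density is proportional to

$$\exp\Big(-\frac{N}{2\nu^2}\|\mathcal A-\bar{\mathcal A}\|_{HS}^2-\frac n{2\tau^2}\|\mathcal A(X-\bar X)\|^2-\frac n{2\tau^2}\|\mathcal A^*y+S-\bar S\|_F^2\Big).\tag{12}$$

**Lemma 3.5.** *There is a moderate $K_3$ for which the following hold.*

1. *The covariance of $\Gamma_{Z,y}$ lies between $(K_3N)^{-1}I$ and $N^{-1}I$.*
2. *A map with law $\Gamma_{Z,y}$ can be coupled with a copy of $\bar{\mathcal A}+\nu N^{-1/2}G$ so that their difference has rank at most $2$.*
3. *Let $\mathcal B$ be a measurable set of triples $(\mathcal A,Z,y)$ with $(Z,y)$ admissible, and let $\mathcal B_{Z,y}$ denote its sections. Then*

$$\mathbb P\big(\text{the central path exists and }(\mathcal A,Z^\mu,y^\mu)\in\mathcal B\big)\le\exp\big(3\sqrt{K_3}\,N^{2/3}\big)\sup_{Z,y}\Gamma_{Z,y}(\mathcal B_{Z,y})^{1/2}.$$

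*Proof.* The inverse covariance in (12) is at least $N/\nu^2\ge N$. It is at most

$$N/\nu^2+n(\|X-\bar X\|_F^2+\|y\|^2)/\tau^2\le K_3N.$$

This proves item 1.

The last two terms in (12) do not involve the block $\Pi_{y^\perp}\mathcal A\,\Pi_{(X-\bar X)^\perp}$. That block therefore has the same law under $\Gamma_{Z,y}$ as under (2). Couple the two maps so that these blocks agree. Their difference then has rank at most $2$, which is item 2.

For surjective $\mathcal A$, the map

$$(Z,y)\longmapsto(b,C)=\big(\mathcal AX_\mu(Z),\ \mathcal A^*y+S_\mu(Z)\big)$$

is a smooth bijection onto the set of strictly feasible data. A Schur complement calculation shows that its Jacobian determinant has absolute value

$$\det(I-\mathcal D_\mu(Z))\,f(\mathcal A),\qquad f(\mathcal A)=\det(\mathcal A\mathcal W\mathcal A^*).$$

Thus, given $(Z^\mu,y^\mu)=(Z,y)$, the law of $\mathcal A$ has density $f/\mathbb E_\Gamma f$ with respect to $\Gamma=\Gamma_{Z,y}$.

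Use the Cauchy–Binet formula in an eigenbasis of $\mathcal W$. It expresses $f$ as a combination, with positive deterministic coefficients, of the squared $m\times m$ minors of $\mathcal A$. Lemma A.4 applies to each minor by item 1. Minkowski's inequality gives

$$(\mathbb E_\Gamma f^2)^{1/2}\le\exp\big(3\sqrt{K_3}\,N^{2/3}\big)\,\mathbb E_\Gamma f.$$

Item 3 follows by Cauchy–Schwarz and integration over $(Z,y)$. ∎

The next lemma is where the added constraints act. Think of the very large eigenvalues of $\mathcal W$ as the primal optimal face and the very small ones as the dual optimal face. Inequality (13) then says that their dimensions stay below $m$ and $d$ by a fixed fraction of $N$.

**Lemma 3.6.** *There are moderate numbers $\lambda,\xi,t\in(0,1)$ with the following property. Let $(Z,y)$ be admissible, and suppose that the statement*

$$\mathcal W\text{ has at most }m-\xi N\text{ eigenvalues above }1/\lambda\ \text{ and at most }d-\xi N\text{ below }\lambda\tag{13}$$

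*is false. Then the set of maps $\mathcal A$ satisfying both $\|\mathcal A\|\le4$ and (11) has $\Gamma_{Z,y}$-measure at most $e^{-N/K}$.*

*Proof.* Let $\beta\le1$ be the moderate singular value bound of Lemma A.3 for covariance at least $(K_3N)^{-1}I$ and dimension margin $\theta N/2$. For a small moderate $s$, put

$$\lambda=s^2,\qquad \xi=c_1\delta s,\qquad t=\frac{116\,s^2}{\theta\beta^2},$$

where $c_1$ is specified below. Choose $s$ so that

$$s\le\beta/2,\qquad\lambda<\theta,\qquad\xi\le\theta/2,\qquad t<1,\qquad K_2t<\xi.\tag{14}$$

This is possible because $t$ is quadratic and $\xi$ is linear in $s$. Fix an ordered eigenbasis of $\mathcal W$. Let $\mathcal T$ be spanned by the eigenvectors of the $m$ largest eigenvalues. Then $\mathcal A|_{\mathcal T}$ is a square matrix.

*Step 1: outside measure $e^{-N}$, the matrix $\mathcal A|_{\mathcal T}$ has at least $2\xi N$ singular values not exceeding $s$.*

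First take $\mathcal A$ distributed as in (2), and put $k=\lceil\delta N\rceil$. By Assumption 2, after a rotation of $\mathbb R^m$ the last $k$ rows of $\bar{\mathcal A}$ vanish. The first $m-k$ rows of $\mathcal A$ annihilate a $k$-dimensional subspace of $\mathcal T$, which can be chosen independently of the last $k$ rows.

On this subspace, $\mathcal A$ acts as a $k\times k$ matrix of independent centered Gaussians with variance $\nu^2/N\le1/k$. By Lemma A.1(iii), at least $\lfloor csk\rfloor$ of its singular values are at most $s$, outside probability $e^{-N}$. The same lower bound on the count holds for $\mathcal A|_{\mathcal T}$ by the minimax principle. Passing to $\Gamma_{Z,y}$ changes the count by at most $2$, by Lemma 3.5(2). This proves Step 1 for a suitable $c_1$.

From now on assume the conclusion of Step 1 and $\|\mathcal A\|\le4$.

*Step 2: the case of more than $d-\xi N$ eigenvalues below $\lambda$.*

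Let $\mathcal T'$ be the span of $\mathcal T$ and the eigenvectors with eigenvalue at least $\lambda$. Then $\dim\mathcal T'\le m+\xi N$. Let $\mathcal H$ be spanned by the eigenvectors with eigenvalue above $1/\theta$. The space $\mathcal T'$ contains $\mathcal H$ and also the eigenvectors with eigenvalues in $[\theta,1/\theta]$. By (9) and (14),

$$\dim\mathcal H\le m+\xi N-\theta N\le m-\theta N/2.$$

Lemma A.3(i) gives $s_{\min}(\mathcal A|_{\mathcal H})\ge\beta$ outside measure $e^{-\theta N/2}$.

Take the span of the left singular vectors found in Step 1. Impose the at most $\xi N$ linear conditions that $\mathcal A^*v$ be orthogonal to $\mathcal T'\cap\mathcal T^\perp$. This leaves a subspace of dimension at least $\xi N$ on which

$$\|\Pi_{\mathcal T'}\mathcal A^*v\|_F\le s\|v\|.$$

For such $v$, set $v'=v-\Pi_{\mathcal A\mathcal H}v$. Then

$$\|v-v'\|\le\beta^{-1}\|\Pi_{\mathcal H}\mathcal A^*v\|_F\le(s/\beta)\|v\|\le\|v\|/2.$$

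So $v\mapsto v'$ is injective, and

$$\Pi_{\mathcal H}\mathcal A^*v'=0,\qquad \|\Pi_{\mathcal T'}\mathcal A^*v'\|_F\le s(1+4/\beta)\|v\|\le(10s/\beta)\|v'\|.$$

We have $\mathcal W\preceq\theta^{-1}I$ on $\mathcal H^\perp$ and $\mathcal W\preceq\lambda I$ on $\mathcal T'^{\perp}$. Therefore

$$v'^T\mathcal A\mathcal W\mathcal A^*v'\le\Big(\frac{100s^2}{\theta\beta^2}+16\lambda\Big)\|v'\|^2\le t\|v'\|^2.$$

Thus $\mathcal A\mathcal W\mathcal A^*$ has at least $\xi N>K_2tN$ eigenvalues not exceeding $t$, and (11) fails.

*Step 3: the case of more than $m-\xi N$ eigenvalues above $1/\lambda$.*

Now let $\mathcal H$ be spanned by the eigenvectors with eigenvalue below $\theta$. By (9) and (14),

$$\dim\mathcal H\le N-(m-\xi N)-\theta N\le d-\theta N/2.$$

By Lemma A.3(ii), outside measure $e^{-\theta N/2}$, the map $\mathcal A$ has a right inverse $\mathcal A^\sharp:\mathbb R^m\to\mathcal H^\perp$ of norm at most $1/\beta$.

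The eigenvectors in $\mathcal T$ with eigenvalue above $1/\lambda$ span a subspace of codimension at most $\xi N$ in $\mathcal T$. Intersect it with the span of the right singular vectors from Step 1. We obtain a subspace of dimension at least $\xi N$ whose elements $U_0$ satisfy

$$\|\mathcal AU_0\|\le s\|U_0\|_F,\qquad U_0\bullet\mathcal W^{-1}U_0\le\lambda\|U_0\|_F^2.$$

Put $U=U_0-\mathcal A^\sharp\mathcal AU_0\in L$. Since $\|U-U_0\|_F\le(s/\beta)\|U_0\|_F\le\|U_0\|_F/2$, the map $U_0\mapsto U$ is injective. Moreover $\mathcal W^{-1}\preceq\theta^{-1}I$ on $\mathcal H^\perp$, so

$$U\bullet\mathcal W^{-1}U\le2\Big(\lambda+\frac{s^2}{\theta\beta^2}\Big)\|U_0\|_F^2\le t\|U\|_F^2.$$

Hence $\Pi_L\mathcal W^{-1}|_L$ has more than $K_2tN$ eigenvalues not exceeding $t$. Again (11) fails. ∎

We can now prove the conditioning theorem.

**Theorem 3.7.** *Under Assumptions 1–3 there are moderate numbers $\eta,r,K$ such that, for $n\ge K$ and every fixed $\mu\in(0,1]$,*

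$$\mathbb P\big(\mathcal E\text{ holds and the problem is not }(\eta,r)\text{-regular at }\mu\big)\le e^{-N/K}.$$

*Proof.* Take $\lambda,\xi,t$ from Lemma 3.6. Let $\mathcal B$ consist of the triples $(\mathcal A,Z,y)$ such that $(Z,y)$ is admissible, $\|\mathcal A\|\le4$, (11) holds, and (6) fails at some $Z'$ with $\|Z'-Z\|_F\le r\sqrt{n\mu}$. By Lemmas 3.3–3.5, it suffices to prove

$$\Gamma_{Z,y}(\mathcal B_{Z,y})\le e^{-N/K}\quad\text{for every admissible }(Z,y).$$

Indeed, the factor $\exp(3\sqrt{K_3}N^{2/3})$ is absorbed once $n$ exceeds a moderate number. If (13) is false, Lemma 3.6 gives this bound. So suppose that (13) holds.

By (3), $\mathcal D_\mu(Z)$ has at most $m-\xi N$ eigenvalues above $1-\lambda/2$ and at most $d-\xi N$ below $\lambda/2$. For a fixed $Z'$ in the ball, Lemma A.5 gives

$$\|\mathcal D_\mu(Z')-\mathcal D_\mu(Z)\|_{HS}\le rn.$$

Require $r\le\lambda\sqrt\xi/8$. By the Hoffman–Wielandt inequality, at most $16r^2n^2/\lambda^2\le\xi N/2$ of the ordered eigenvalues move by $\lambda/4$ or more.

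Let $\mathcal H_1$ and $\mathcal H_0$ be the spectral subspaces of $\mathcal D_\mu(Z')$ for the eigenvalues above $1-\lambda/4$ and below $\lambda/4$, respectively. Then

$$\dim\mathcal H_1\le m-\xi N/2,\qquad\dim\mathcal H_0\le d-\xi N/2.$$

By Lemma A.3 there is a moderate $\beta'\le1$, independent of $r$, such that outside measure $2e^{-\xi N/2}$ every $\mathcal A$ with $\|\mathcal A\|\le4$ satisfies

$$\operatorname{dist}(U,\mathcal H_1)\ge\beta'\|U\|_F\quad(U\in L),\qquad\operatorname{dist}(V,\mathcal H_0)\ge\beta'\|V\|_F\quad(V\in L^\perp).$$

Put $\eta=\lambda\beta'^2/8$. Then (6) holds at $Z'$ with $2\eta$ in place of $\eta$.

It remains to treat all $Z'$ at once. By Lemma A.1(ii), the Frobenius ball of radius $r\sqrt{n\mu}$ has a net of mesh $\eta\sqrt\mu$ in the *spectral* norm with at most $\exp(cr^2n^2/\eta^2)$ points. Choose the moderate number $r$ so that this is at most $e^{\xi N/4}$.

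Outside measure $2e^{-\xi N/4}$, (6) then holds with $2\eta$ at every point of the net. By Lemma A.5, moving from a net point to any point of its cell changes $\mathcal D_\mu$ by at most $\eta$ in operator norm. So (6) holds on the whole ball. ∎

**Corollary 3.8.** *With probability at least $1-10e^{-n}$, the event $\mathcal E$ holds and, for every $\mu=2^{-k}$ with integer $0\le k\le3e^n$, the problem is $(\eta,r)$-regular at $\mu$ and*

$$\|Z^\mu-Z^{\mu/2}\|_F\le\sqrt{n\mu}/\eta.\tag{15}$$

*Proof.* Let $p$ be a moderate integer greater than $1/(\eta r)$. Apply Theorem 3.7 at the points $2^{-j/p}$ with $0\le j\le4pe^n$. The total failure probability is at most $5pe^ne^{-N/K}\le e^{-n}$.

Let $\mu_1>\mu_2$ be consecutive grid points. The residual of the central triple at $\mu_1$ for the target $\mu_2$ is $R=|Z^{\mu_1}|_{\mu_2}-|Z^{\mu_1}|_{\mu_1}$. Hence

$$\tfrac12\|R\|_F\le\sqrt n\,(\sqrt{\mu_1}-\sqrt{\mu_2})\le\sqrt{n\mu_2}/p<\eta r\sqrt{n\mu_2}.$$

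By (7), $\|Z^{\mu_1}-Z^{\mu_2}\|_F\le\sqrt{n\mu_2}/(p\eta)$. Summing $p$ such inequalities gives (15). ∎

**Theorem 3.9.** *Under Assumptions 1–3 there is a moderate $K$ such that, for $n\ge K$, the following holds with probability at least $1-10e^{-n}$. For every $\epsilon\in[\exp(-e^n),1]$, iteration $k$ of Algorithm 1 ends in $\mathcal N_\infty^-(1/2)$ after at most $K(k+\log(2n))$ corrector steps. The algorithm returns a strictly feasible triple with $X\bullet S\le\epsilon$ after one factorization and at most $K\log^2(2n/\epsilon)$ back-solves.*

*Proof.* Work on the event of Corollary 3.8, noting that $\ell\le3e^n$. In iteration $k$, put $\mu=2^{-k}$ and $e=\|Z-Z^\mu\|_F$. We show by induction that the iteration ends with

$$e\le r\sqrt{n\mu}.\tag{16}$$

At the start of iteration $0$ we have $Z=0$, so $e\le2K_1\sqrt n$. At the start of a later iteration, (15) and the induction hypothesis give $e\le(3/\eta)\sqrt{n\mu}$. By (7), inequality (16) is reached within

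$$q_0=\Big\lceil\frac{2(2K_1+3/\eta)}{\eta r}\Big\rceil\tag{17}$$

steps, unless the loop has already ended. Each further step multiplies $e$ by at most $1-\eta/2$.

Under (16) we have $\||Z|_\mu\|_F\le3K_1\sqrt n$, because $Z\mapsto|Z|_\mu$ is nonexpansive. Also $\|R\|_F\le2e$. So (5) holds once $e\le\mu/(24K_1\sqrt n)$. This takes at most

$$\big\lceil(2/\eta)\log(24K_1n/\mu)\big\rceil\tag{18}$$

further steps.

Conversely, whenever (5) holds, the bound $\||Z|_\mu\|_F\ge2\sqrt{n\mu}$ gives

$$\tfrac12\|R\|_F\le\frac{\sqrt\mu}{16\sqrt n}<\eta r\sqrt{n\mu}.$$

By (7), this implies (16), which completes the induction. The theorem follows from (17), (18) and Lemma 2.1. ∎

## 4 Modified version of Algorithm 1

Most of the steps counted above only certify that an intermediate iterate lies in $\mathcal N_\infty^-(1/2)$. The induction itself needs only (16), which costs a bounded number of steps. The modified algorithm therefore certifies only the last iterate, and it finds the required number of correctors by doubling.

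> **Algorithm 2: Modified multiple-corrector algorithm**
>
> **input:** $\mathcal A,b,C$ and an accuracy $\epsilon\in(0,1]$.
>
> Compute $\ell$, the factorization and the initial triple as in Algorithm 1.
>
> **for** $q=1,2,4,\dots$ **do**
>
> > Reset $(X,y,S)$ to the initial triple.
> >
> > **for** $k=0,1,\dots,\ell$ **do** $q$ corrector steps with target $2^{-k}$.
> >
> > Do $q\ell$ more corrector steps with target $2^{-\ell}$.
> >
> > **if** (5) holds for $\mu=2^{-\ell}$ **then return** $(X,y,S)$.

The algorithm needs no knowledge of $\rho,\delta,\nu,\tau,\bar X$ or $\bar S$.

**Theorem 4.1.** *Under Assumptions 1–3 there is a number $K\le(\rho/(\delta\tau))^{O(1)}$ such that, for $n\ge K$, the following holds with probability at least $1-10e^{-n}$. For every $\epsilon\in[\exp(-e^n),1]$, Algorithm 2 returns a triple in $\mathcal N_\infty^-(1/2)$ with $X\bullet S\le\epsilon$ after one factorization of $\mathcal A\mathcal A^*$ and at most*

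$$K\log(2n/\epsilon)$$

*back-solves and spectral decompositions of order $n$.*

*Proof.* Any returned triple has the stated properties by Lemma 2.1. Work on the event of Corollary 3.8.

If $q\ge q_0$, the argument le\-ading to (17) shows that (16) holds after each iteration of the pass. Since $2^\ell\ge n$, the number (18) for $\mu=2^{-\ell}$ is at most $q_1\ell$ for a moderate $q_1$. The algorithm therefore stops no later than the first pass with $q\ge\max\{q_0,q_1\}$.

A pass takes $q(2\ell+1)$ steps. The total is thus at most $4\max\{q_0,q_1\}(2\ell+1)$. ∎

The data consist of about $mN$ numbers. If small linear residuals are acceptable, the work can be made nearly linear in this quantity.

**Corollary 4.2.** *Suppose that $\chi$ is known. On the event of Theorem 4.1, and for the same range of $\epsilon$, one can compute $X,S\succ0$ and $y$ with*

$$X\bullet S\le\epsilon,\qquad\|\mathcal AX-b\|\le\epsilon,\qquad\|\mathcal A^*y+S-C\|_F\le\epsilon,$$

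*using $K\log(2n/\epsilon)$ spectral decompositions of order $n$ and $KmN\log^2(2n/\epsilon)$ further arithmetic operations.*

*Proof.* In terms of $Z$, a corrector step is

$$Z_+=Z+S_\mu(Z)-C+\mathcal A^*(\mathcal A\mathcal A^*)^{-1}\big[b-\mathcal A\big(X_\mu(Z)+S_\mu(Z)-C\big)\big].$$

For a sufficiently large moderate $q$, one exact pass of Algorithm 2 ends with $\|Z-Z^\mu\|_F\le\epsilon/10$, where $\mu=2^{-\ell}$. The pass has $T=q(2\ell+1)$ steps, and all its iterates have norm at most $K\sqrt n$.

By Lemma 3.3(1), the condition number of $\mathcal A\mathcal A^*$ is moderate. Conjugate gradients therefore evaluate a step with error at most $\epsilon/(10T)$ in $K\log(2n/\epsilon)$ products with $\mathcal A$ and $\mathcal A^*$. The steps are nonexpansive, so the computed $Z$ is within $\epsilon/5$ of $Z^\mu$.

Return $X=X_\mu(Z)$ and $S=S_\mu(Z)$. Both are nonexpansive functions of $Z$. Thus $X\bullet S=n\mu\le\epsilon$, $\ \|\mathcal AX-b\|\le4\epsilon/5$, and $\operatorname{dist}(C-S,L^\perp)\le\epsilon/5$. One more conjugate gradient solve gives $y$. The matrix products of order $n$ cost $O(n^3)\le KmN$ operations per step. ∎

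## 5 Conclusion

We studied SDO problems that have a well-scaled strictly feasible pair, small Gaussian noise in the data, and a small fraction of added random constraints. For such problems, the conditioning of the central path equations is bounded independently of $n$ and $\mu$, with high probability and down to doubly exponentially small $\mu$. As a result, one factorization serves the entire run, and a bounded number of correctors halves the barrier parameter.

The result has definite limits. It is not a worst-case bound, and it does not cover the algorithm of [14], which rescales at every iteration. We have not tried to optimize the degree of the polynomial $K$. The model has $\Theta(n^2)$ constraints for fixed $\delta$. Apart from ensuring $m\ge\delta N$, the added constraints enter only in Step 1 of Lemma 3.6, and we have not determined whether they can be omitted.

## A Appendix

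The first lemma collects published results.

**Lemma A.1.**

(i) *(Gaussian estimates [15, 26].)*

- *A centered Gaussian $Y\in\mathcal S^n$ with covariance at most $a^2I$ satisfies $\mathbb E\|Y\|\le ca\sqrt n$ and $\mathbb P(\|Y\|>ca\sqrt n)\le e^{-n}$.*
- *A standard Gaussian $p\times q$ matrix has norm at most $\sqrt p+\sqrt q+u$ with probability at least $1-e^{-u^2/2}$.*
- *A $\Lambda$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{u(f-\mathbb Ef)}\le e^{u^2\Lambda^2/2}$.*

(ii) *(Sudakov's inequality and its dual [15, Section 3.3].) Let $H$ be standard Gaussian in $\mathcal S^n$. A bounded set $\mathcal K\subset\mathcal S^n$ has a $u$-net in the Frobenius norm whose cardinality has logarithm at most $c\,(\mathbb E\sup_{U\in\mathcal K}H\bullet U)^2/u^2$. The Frobenius unit ball has a $u$-net in the spectral norm whose cardinality has logarithm at most $c\,(\mathbb E\|H\|)^2/u^2$. In both cases the net can be taken inside the set.*

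(iii) *(Szarek [25, Theorem 1.2].) Let $M$ be a $k\times k$ matrix with independent $N(0,1/k)$ entries, and let $1\le j\le k/2$. With probability at least $1-c_2e^{-c_3j^2}$, at least $j$ singular values of $M$ are at most $c_4j/k$.*

The next proof applies the random-direction device of [22] to high moments.

**Lemma A.2.** *Let $M$ be a Gaussian $p\times q$ matrix with arbitrary mean and covariance at least $I$. If $k=p-q\ge8$, then*

$$\mathbb P\big(s_{\min}(M)\le ck/\sqrt p\big)\le e^{-k}.$$

*Proof.* For a unit vector $x$ we have $x^T(M^TM)^{-1}x=D^{-2}$, where $D=\operatorname{dist}(Mx,M(x^\perp))$. Given the restriction of $M$ to $x^\perp$, the number $D$ is the norm of a Gaussian vector in $\mathbb R^{k+1}$ with covariance at least $I$. The density of that vector is at most $(2\pi)^{-(k+1)/2}$. Consequently

$$\mathbb P(D\le u\sqrt k)\le(\sqrt e\,u)^{k+1}.$$

For $j=\lfloor k/4\rfloor\ge k/8$, integration gives $\mathbb ED^{-2j}\le2(e/k)^j$.

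If $v$ is a right singular vector for $s_{\min}(M)$, then $D^{-2}\ge(x^Tv)^2/s_{\min}(M)^2$. For $x$ uniform on the sphere,

$$\mathbb E_x(x^Tv)^{2j}=\frac{1\cdot3\cdots(2j-1)}{q(q+2)\cdots(q+2j-2)}\ge\Big(\frac j{ep}\Big)^j.$$

Hence $\mathbb E\,s_{\min}(M)^{-2j}\le2(8e^2p/k^2)^j$. Markov's inequality finishes the proof. ∎

**Lemma A.3.** *Let $\mathcal A:\mathcal S^n\to\mathbb R^m$ be Gaussian with covariance at least $(a^2/N)I$, where $0<a\le1$. Let $\mathcal H$ be a fixed subspace, let $8\le\xi N\le N$, and put $\beta=ca\xi\le1$. Each of the following holds with probability at least $1-e^{-\xi N}$.*

(i) *If $\dim\mathcal H\le m-\xi N$, then $s_{\min}(\mathcal A|_{\mathcal H})\ge\beta$. If also $\|\mathcal A\|\le4$, then $\operatorname{dist}(U,\mathcal H)\ge\beta\|U\|_F/5$ for all $U\in L$.*

(ii) *If $\dim\mathcal H\le d-\xi N$, then $s_{\min}(\Pi_{\mathcal H^\perp}\mathcal A^*)\ge\beta$. If also $\|\mathcal A\|\le4$, then $\operatorname{dist}(V,\mathcal H)\ge\beta\|V\|_F/5$ for all $V\in L^\perp$.*

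*Proof.* The singular value bounds are Lemma A.2, applied to matrices of sizes $m\times\dim\mathcal H$ and $(N-\dim\mathcal H)\times m$.

For $U\in L$,
$$\beta\|\Pi_{\mathcal H}U\|_F\le\|\mathcal A\Pi_{\mathcal H}U\|=\|\mathcal A\Pi_{\mathcal H^\perp}U\|\le4\operatorname{dist}(U,\mathcal H),$$
which gives (i). For $V=\mathcal A^*v$ we have $\operatorname{dist}(V,\mathcal H)\ge\beta\|v\|\ge\beta\|V\|_F/4$, which gives (ii). ∎

**Lemma A.4.** *Let $M$ be a Gaussian $m\times m$ matrix, $m\le N$, with arbitrary mean and with covariance between $(\kappa N)^{-1}I$ and $N^{-1}I$, where $\kappa\ge1$. Then*

$$\big(\mathbb E\det(M)^4\big)^{1/2}\le\exp\big(3\sqrt\kappa\,N^{2/3}\big)\,\mathbb E\det(M)^2.$$

*Proof.* For $u>0$ let $f=\log\det(MM^T+uI)$. Its gradient $2(MM^T+uI)^{-1}M$ has squared Frobenius norm at most $m/u$. So $f$ is a $u^{-1/2}$-Lipschitz function of a standard Gaussian vector. Lemma A.1(i) and Jensen's inequality give

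$$\big(\mathbb E\det(M)^4\big)^{1/2}\le\big(\mathbb Ee^{2f}\big)^{1/2}\le e^{1/u}\,\mathbb Ee^f.$$

Let $M_{-Q}$ denote $M$ with the rows in the set $Q$ deleted. Then

$$e^f=\sum_Qu^{|Q|}\det(M_{-Q}M_{-Q}^T).$$

Restore the deleted rows one at a time. Each row multiplies the Gram determinant by its squared distance from the span of the rows already present. Conditionally on those rows, the new row has covariance at least $(\kappa N)^{-1}I$. When $i$ rows are missing, the conditional expectation of the squared distance is therefore at least $i/(\kappa N)$. For $|Q|=j$ this yields

$$\mathbb E\det(M)^2\ge j!\,(\kappa N)^{-j}\,\mathbb E\det(M_{-Q}M_{-Q}^T).$$

Hence

$$\frac{\mathbb Ee^f}{\mathbb E\det(M)^2}\le\sum_{j\ge0}\frac{(u\kappa N^2)^j}{(j!)^2}\le e^{2N\sqrt{u\kappa}}.$$

Take $u=N^{-2/3}$. ∎

**Lemma A.5.** *For $Z,Z'\in\mathcal S^n$ and $\mu>0$,*

$$\|\mathcal D_\mu(Z')-\mathcal D_\mu(Z)\|\le\frac{\|Z'-Z\|}{\sqrt\mu},\qquad \|\mathcal D_\mu(Z')-\mathcal D_\mu(Z)\|_{HS}\le\frac{\sqrt n\,\|Z'-Z\|_F}{\sqrt\mu}.$$

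*Proof.* Put $w=(4\mu+u^2)^{1/2}$. For real $z$,

$$\sqrt{z^2+4\mu}=\frac2\pi\int_0^\infty\Big(1-\frac{u^2}{w}\operatorname{Im}\frac1{z-iw}\Big)\mathrm du.$$

With $Q=(Z-iwI)^{-1}$, differentiation gives

$$\mathcal D_\mu(Z)U=\frac U2+\frac1\pi\int_0^\infty\frac{u^2}{w}\operatorname{Im}(QUQ)\,\mathrm du.$$

Let $Q'$ be the corresponding resolvent of $Z'$. Both resolvents have spectral norm at most $1/w$ and Frobenius norm at most $\sqrt n/w$. In either norm, $Q'-Q$ is bounded by $w^{-2}$ times the same norm of $Z'-Z$.

Write $Q'UQ'-QUQ=(Q'-Q)UQ'+QU(Q'-Q)$. As a linear map of $U$, this has operator norm at most $2\|Z'-Z\|/w^3$ and Hilbert–Schmidt norm at most $2\sqrt n\,\|Z'-Z\|_F/w^3$. Both claims follow from

$$\int_0^\infty u^2w^{-4}\,\mathrm du=\frac{\pi}{8\sqrt\mu}.$$

∎
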